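\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Sparsest Rotation of a Gaussian Vector:\\
Sharp Comparison Constants and Exact Cases of the Mallat--Zeitouni Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian vector in $\R^n$ is expanded in an orthonormal basis, and only its $m$ largest coefficients are kept. Mallat and Zeitouni conjectured that the mean squared error is smallest in the Karhunen--Lo\`eve (PCA) basis. Litvak and Tikhomirov proved this up to a large constant, by comparing the order statistics of dependent and of independent Gaussian variables. We find the best constant in their comparison: for $p$th powers it is $\Gamma(2+p)$, however many terms are discarded. Hence PCA is within a factor $6$ of the best basis. We also show that with one more coefficient PCA is at least as accurate as any basis. We prove the conjectured inequality itself, with constant $1$, against every basis in which the coefficients form an attractive Gaussian field up to signs. We prove it against all bases when the covariance has a single spike, when $m=n-1$, and when $n\le3$. The general conjecture remains open.
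\end{abstract}

``Our life is frittered away by detail. \dots\ Simplify, simplify.'' H.~D.~Thoreau

\section{Introduction}

Let a signal be written in its principal components, and then rotated:
\begin{equation}\label{model}
X\sim N(0,\Lambda),\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_n),\qquad Y=UX .
\end{equation}
Here $\lambda_1\ge\dots\ge\lambda_n>0$, and $U$ is an orthogonal matrix. The vector $Y$ lists the coefficients of the signal in the basis formed by the rows of $U$, and its covariance is $\Sigma=U\Lambda U\T$. The basis is fixed in advance, but the coefficients to be kept are chosen after the signal is seen. Write $|x|_{(1)}\ge\dots\ge|x|_{(n)}$ for the ordered moduli of $x\in\R^n$, and put $|x|_{(n+1)}=0$.

\begin{definition}
The $m$-term error and the retained energy of the basis $U$ are
\[
e_m(U)=\E\sum_{j>m}|Y|_{(j)}^2,\qquad r_m(U)=\E\sum_{j\le m}|Y|_{(j)}^2 .
\]
\end{definition}

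The error $e_m(U)$ is the population risk of orthogonal dictionary learning with $m$-sparse codes. It is also the risk of a sparse autoencoder \cite{MF} that has tied orthogonal weights and keeps the $m$ activations of largest modulus. If all signals must use the same $m$ coordinates, PCA is the classical optimum. Mallat and Zeitouni \cite{MZ} conjectured in 2000 that it stays optimal when each signal picks its own:
\begin{equation}\label{MZ}
e_m(I)\le e_m(U)\qquad\text{for all }\Lambda,\ U\text{ and }m .
\end{equation}

They proved \eqref{MZ} for $m=1$. Their argument first replaces $Y$ by a vector with the same marginals and independent coordinates, and then compares variances by majorization. An example of van Handel, reported in \cite{MZ}, shows that the first step fails for $n=3$ and $m=2$.

Litvak and Tikhomirov \cite{LT} showed that this step loses only a constant. For the sum of the $p$th powers of the $k$ smallest moduli, and for arbitrary dependence, their constant is $6(Cp)^p$ with $C$ universal. The explicit form in their Theorem~5.4 exceeds $10^4$ at $p=2$. For the minimum alone, $k=1$, the constant $\Gamma(2+p)$ had been obtained by Gordon, Litvak, Sch\"utt and Werner \cite{GLSW}. Kunisky \cite{Kun} studies the minimum of jointly Gaussian variables. Recently Gao, Ji and Liu \cite{GJL} combined a threshold relaxation, majorization and a correlation gap bound to obtain $r_m(U)\le(1+O(m^{-1/2}))\,r_m(I)$.

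We approach the problem in three ways. Section~\ref{sec:marg} uses only the marginals of $Y$. There we show that $\Gamma(2+p)$ is the best constant in the comparison of \cite{LT}, for every $k$ and every $p>0$. This gives \eqref{MZ} up to a factor $6$. The same method gives $e_{m+1}(I)\le e_m(U)$, which improves the factor of \cite{GJL} to $1+1/m$.

Section~\ref{sec:attr} uses the joint law. We prove \eqref{MZ} whenever the partial correlations of $Y$ can be made non-negative by changing the signs of basis vectors. This settles the conjecture for the single-spike covariance model.

Section~\ref{sec:all} gives two exact results that hold for every spectrum and every basis. The first is \eqref{MZ} for $m=n-1$. The second replaces hard selection by a sparsity prior.

We do not prove \eqref{MZ} in general. The proofs are collected in the Appendix.

\section{The cost of arbitrary dependence}\label{sec:marg}

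\subsection{The best constant}

\begin{theorem}\label{th:const}
Let $\xi_1,\dots,\xi_n$ be independent centered Gaussian variables with positive variances. Let $\eta$ be any random vector such that $\eta_i$ has the law of $\xi_i$ for each $i$. Then for $p>0$ and $0\le m<n$,
\[
\E\sum_{j>m}|\xi|_{(j)}^p\ \le\ \Gamma(2+p)\,\E\sum_{j>m}|\eta|_{(j)}^p .
\]
For each fixed $p$ and each fixed $k=n-m$, no smaller constant is valid in all dimensions.
\end{theorem}

\begin{corollary}\label{cor:six}
In model \eqref{model}, $e_m(I)\le 6\,e_m(U)$ for all $U$ and $m$.
\end{corollary}

The proof reads the moduli as lifetimes. The sum of all but the $m$ largest is then a time integral of the number of survivors in excess of $m$. Under any dependence, its mean is at least the same integral for the expected number of survivors. For independent variables we reduce to exponential lifetimes. The survivors then form a Markov chain, and its generator gives the constant.

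The vector $\eta$ that shows sharpness is not jointly Gaussian, so it is no evidence against \eqref{MZ}.

\subsection{One more coefficient}

The loss can also be measured in coefficients. In this form the competitor may use any selection rule, and it has to respect the budget only on average.

\begin{theorem}\label{th:one}
Let $1\le m<n$, and let $S\subseteq\{1,\dots,n\}$ be a random set, which may depend on $Y$, with $\E|S|\le m$. Then
\[
\E\sum_{i\notin S}Y_i^2\ \ge\ e_{m+1}(I)+\frac16\,\E\bigl(|X|_{(m+1)}^2-|X|_{(m+2)}^2\bigr).
\]
For no constant $c<1$ can the right-hand side be replaced by $(1-c)\,e_m(I)+c\,e_{m+1}(I)$.
\end{theorem}

Let $S$ index the $m$ largest coefficients. Since $|X|_{(m+1)}^2$ is at most the average of the $m$ larger squares, we obtain
\begin{equation}\label{plusone}
e_{m+1}(I)\le e_m(U),\qquad r_m(U)\le\Bigl(1+\frac1m\Bigr)r_m(I).
\end{equation}

For polynomial spectra this makes PCA asymptotically optimal for the error as well. Suppose $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, and $n\ge4m+4$. With $l=\lceil m/2\rceil$,
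\[
e_m(I)-e_{m+1}(I)=\E|X|_{(m+1)}^2\le\frac{e_l(I)}{m+1-l}\le\frac2m\sum_{j>l}\lambda_j .
\]
Proposition~7.1 of \cite{LT} gives $e_{m+1}(I)\ge\frac1{20}\sum_{j>2m+2}\lambda_j$. Hence $e_m(I)\le(1+O(1/m))\,e_m(U)$, uniformly in $U$ and $n$.

\section{Attractive bases}\label{sec:attr}

\subsection{Definition}

\begin{definition}
The basis $U$ is \emph{attractive} if there is a diagonal matrix $D$ with entries $\pm1$ such that all off-diagonal entries of $D\Sigma^{-1}D$ are non-positive.
\end{definition}

This holds when $Y$ is a Gaussian Markov random field with non-negative partial correlations, on any graph. It holds for every Gaussian Markov chain and every tree-structured model, since on a tree the signs can be fixed one edge at a time.

It also holds for every one-factor model $\Sigma=\Psi+vv\T$, where $\Psi$ is diagonal and positive. Indeed, $\Sigma^{-1}=\Psi^{-1}-c\,\Psi^{-1}vv\T\Psi^{-1}$ with $c>0$, and we may choose $D$ so that $Dv\ge0$.

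\subsection{Exact optimality}

\begin{theorem}\label{th:attr}
If $U$ is attractive, then $e_m(I)\le e_m(U)$ for all $m$.
\end{theorem}

If $\lambda_2=\dots=\lambda_n$, then $\Sigma=\lambda_2I+vv\T$ in every basis, for some $v$. So every basis is attractive.

\begin{corollary}
The Mallat--Zeitouni conjecture holds for the spiked spectrum $\lambda_1\ge\lambda_2=\dots=\lambda_n$, for all $n$, $m$ and $U$.
\end{corollary}

The proof avoids the step refuted by van Handel, because it does not keep the marginals of $Y$. In an attractive basis the vector $(Y_i^2)$ is a sum of Poisson pieces, each spread over several coordinates. This is the loop representation of Le Jan \cite{LeJan}. We move each piece, whole, to one of its coordinates, chosen in proportion to the mass already there. The move preserves conditional means, so it can only lower the expected error. It also makes the coordinates independent, with laws that can be compared directly with those of the principal components.

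By the theorem of Griffiths and Bapat \cite{Gri,Bap}, $(Y_i^2)$ is infinitely divisible exactly when $U$ is attractive. The Poisson representation is therefore not available in any other basis.

\section{Exact results for all bases}\label{sec:all}

\subsection{The last coefficient}

\begin{theorem}\label{th:last}
For all $U$ and all $t>0$,
\[
P\bigl(\min_i|Y_i|>t\bigr)\ge P\bigl(\min_j|X_j|>t\bigr).
\]
In particular, \eqref{MZ} holds for $m=n-1$.
\end{theorem}

Together with the case $m=1$ from \cite{MZ}, this proves the conjecture for $n\le3$. Here too the marginals are not kept. The independent variables in the comparison have the successive conditional variances of $Y$.

\subsection{A Bayesian perspective}

A basis can also be scored by the average density that a sparsity prior assigns to its coefficients. The Laplace, Student and horseshoe priors are exchangeable scale mixtures of normals. So are their hierarchical versions, in which the coordinates share a random scale and are dependent. For all such priors PCA has the best score.

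\begin{theorem}\label{th:bayes}
Let $\pi(y)=\int\exp(-\frac12\sum_ia_iy_i^2)\,\rho(da)$, where $\rho$ is a $\sigma$-finite measure on $[0,\infty)^n$ that is invariant under permutations. Then $\E\,\pi(UX)\le\E\,\pi(X)$ for all $U$. Consequently,
\[
\E\|X\|_p^q\le\E\|UX\|_p^q,\qquad 0<q\le p\le2 .
\]
\end{theorem}

The use of Gaussian mixtures to treat $\ell_p$ norms goes back to Meyer and Pajor \cite{MP}. The theorem does not imply \eqref{MZ}, since the energy of the $m$ largest coefficients is not a mixture of this kind.

By the results above, a counterexample to \eqref{MZ} must have $2\le m\le n-2$ and a basis that is not attractive. Its advantage over PCA is at most $\E|X|_{(m+1)}^2$. The first case that we leave open is $n=4$, $m=2$.

\appendix
\section{Appendix}

\subsection{General results on counts}

Let $N_s(x)=\#\{i:|x_i|>s\}$. Then
\begin{equation}\label{layer}
\sum_{j>m}|x|_{(j)}^p=\int_0^\infty\bigl(N_s(x)-m\bigr)_+\,ps^{p-1}\,ds .
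\end{equation}
Throughout, $g$ is a standard normal variable and $w_{ij}=U_{ij}^2$. The matrix $(w_{ij})$ is doubly stochastic. The function
\[
h(s)=-\log P(|g|>s),\qquad s\ge0,
\]
is increasing, and $h(0)=0$. It is convex because the normal tail is log-concave.

Fix an integer $m\ge1$, and put
\[
\phi_0(x)=(x-m)_+,\qquad \phi_{l+1}(x)=\int_{x-1}^x\phi_l(y)\,dy .
\]
These functions are convex, non-decreasing and $1$-Lipschitz, and they vanish on $(-\infty,m]$. Also,
\begin{equation}\label{phi2}
\phi_2(m+1)=\tfrac16,\qquad \phi_2(m+k)=k-1\quad\text{for }k\ge2 .
\end{equation}

\begin{lemma}\label{lem:exp}
Let $\zeta_1,\dots,\zeta_n$ be independent exponential variables with rates $\gamma_i>0$, and let $\mu(s)=\sum_ie^{-\gamma_is}$. Let $G$ have density $ye^{-y}$ on $(0,\infty)$. Then
\begin{align*}
\text{(a)}\quad&\E\,\phi_0\bigl(N_t(\zeta)\bigr)\le\E\,\phi_0\bigl(\mu(t/G)\bigr)\qquad\text{for all }t>0,\\
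\text{(b)}\quad&\E\int_0^\infty\phi_2\bigl(N_s(\zeta)\bigr)\,2s\,ds\le\int_0^\infty\phi_0\bigl(\mu(s)\bigr)\,2s\,ds .
\end{align*}
\end{lemma}

\begin{proof}
The set of survivors $S_t=\{i:\zeta_i>t\}$ is a Markov chain with generator
\[
\cG F(S)=\sum_{i\in S}\gamma_i\bigl(F(S\setminus\{i\})-F(S)\bigr).
\]
Write $\mu_S(s)=\sum_{i\in S}e^{-\gamma_is}$.

(a) Let $d_S=\phi_0\circ\mu_S$ and $F(S,t)=\E\,d_S(t/G)$. It is enough to prove that $\partial_tF\ge\cG F$ for $t>0$. Indeed, $s\mapsto\E F(S_s,t-s)$ is then non-increasing on $[0,t]$, and its values at $s=t$ and $s=0$ are the two sides of (a).

Fix $S$, and put
\[
b=-d_S',\qquad a(v)=\sum_{i\in S}\gamma_i\min\bigl(e^{-\gamma_iv},d_S(v)\bigr).
\]
Since $d_S(v)-d_{S\setminus\{i\}}(v)=\min(e^{-\gamma_iv},d_S(v))$, we have
\[
-\cG F(S,t)=\int_0^\infty y\,a(1/y)\,t^2e^{-ty}\,dy .
\]
The function $d_S$ is Lipschitz and $\E G^{-1}=1$, so we may differentiate under the expectation. Doing so and integrating by parts,
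\[
-\partial_tF(S,t)=\int_0^\infty b(1/y)\,te^{-ty}\,dy
=\int_0^\infty\Bigl(\int_{1/y}^\infty\frac{b(x)}{x^2}\,dx\Bigr)t^2e^{-ty}\,dy .
\]
It therefore suffices to show that
\begin{equation}\label{key}
a(v)\ge v\int_v^\infty\frac{b(x)}{x^2}\,dx\qquad\text{for all }v>0 .
\end{equation}

Fix $v$, and write
\[
p_i=e^{-\gamma_iv},\qquad d=d_S(v),\qquad H=\sum_{i\in S}p_i\log(1/p_i).
\]
If $d=0$, both sides of \eqref{key} vanish. So let $d>0$, which means that $\sum_{i\in S}p_i=m+d$. On $[v,\infty)$ we have $0\le b\le H/v$, and the integral of $b$ is $d$. As $x^{-2}$ is decreasing,
\[
v\int_v^\infty\frac{b(x)}{x^2}\,dx\le H\int_v^{v+vd/H}\frac{dx}{x^2}=\frac dv\cdot\frac H{H+d}.
\]
Thus \eqref{key} follows once we show that
\[
Q:=\frac{v\,a(v)}d=\sum_{i\in S}\min\Bigl(\frac{p_i}d,1\Bigr)\log\frac1{p_i}\ \ge\ \frac H{H+d}.
\]

If $d\ge1$, then $Q=H/d$, and we are done. If $d<1$, then $Q\ge H$, which is enough when $H+d\ge1$. When $H+d<1$ we have $H/(H+d)\le1-d$, so it remains to check that $Q\ge1-d$.

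Let $A=\{i\in S:p_i>d\}$. If $|A|\ge m+1$, then
\[
Q\ge\sum_{i\in A}(1-p_i)\ge|A|-m-d\ge1-d .
\]
If $|A|\le m$, then $\sum_{i\in S\setminus A}p_i\ge d$. Each of these indices has $\log(1/p_i)\ge\log(1/d)\ge1-d$, so again $Q\ge1-d$.

(b) Define
\[
F_0(S)=\int_0^\infty\phi_0(\mu_S(s))\,2s\,ds,\qquad F_1(S)=\int_0^\infty\phi_1(\mu_S(s))\,ds .
\]
The integrands vanish for large $s$, since $m\ge1$. For $0\le z\le1$, convexity gives
\[
\phi_l(x)-\phi_l(x-z)\ge z\bigl(\phi_l(x)-\phi_l(x-1)\bigr)=z\,\phi_{l+1}'(x).
\]
Apply this with $x=\mu_S(s)$ and $z=e^{-\gamma_is}$, multiply by $\gamma_i$, and sum over $i\in S$:
\[
\sum_{i\in S}\gamma_i\bigl(\phi_l(\mu_S(s))-\phi_l(\mu_{S\setminus\{i\}}(s))\bigr)\ge-\frac{d}{ds}\,\phi_{l+1}(\mu_S(s)).
\]
Integrating against $2s\,ds$ for $l=0$, and against $ds$ for $l=1$, we get
\[
-\cG F_0(S)\ge2F_1(S),\qquad -\cG F_1(S)\ge\phi_2(|S|).
\]

The chain reaches $\emptyset$ in finite expected time, and $F_0(\emptyset)=F_1(\emptyset)=0$. Dynkin's formula therefore gives $F_l(S)=\E_S\int_0^\infty(-\cG F_l)(S_t)\,dt$. Using it twice, with the Markov property,
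\[
F_0(S_0)\ge2\,\E\int_0^\infty F_1(S_t)\,dt\ge2\,\E\int_0^\infty\!\!\int_t^\infty\phi_2(|S_s|)\,ds\,dt .
\]
Changing the order of integration yields (b).
\end{proof}

We next pass from exponential to Gaussian variables. The device is the usual comparison for laws with increasing failure rate \cite{BP}. Let $\xi$ be as in Theorem~\ref{th:const}, and let $1\le m<n$. Choose $s_0>0$ so that $\E N_{s_0}(\xi)=m$. For a random vector $V$ put
\begin{align*}
L_p(V)&=\sum_i\E\min(|V_i|,s_0)^p-ms_0^p=\int_0^{s_0}\bigl(\E N_s(V)-m\bigr)ps^{p-1}\,ds,\\
I_{p,l}(V)&=\E\int_0^\infty\phi_l\bigl(N_s(V)\bigr)\,ps^{p-1}\,ds .
\end{align*}

\begin{lemma}\label{lem:gauss}
We have $I_{p,0}(\xi)\le\Gamma(2+p)\,L_p(\xi)$ for all $p>0$, and $I_{2,2}(\xi)\le L_2(\xi)$.
\end{lemma}

\begin{proof}
Let $h_i(s)=-\log P(|\xi_i|>s)$ and $\zeta_i=s_0\,h_i(|\xi_i|)/h_i(s_0)$. The $\zeta_i$ are independent and exponential, and $P(\zeta_i>s_0)=P(|\xi_i|>s_0)$. Hence $\mu(s_0)=m$ in the notation of Lemma~\ref{lem:exp}, and
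\[
L_p(\zeta)=\int_0^\infty\phi_0(\mu(s))\,ps^{p-1}\,ds .
\]
Integrate Lemma~\ref{lem:exp}(a) against $pt^{p-1}dt$, and recall that $\E G^p=\Gamma(2+p)$. Together with part (b) this gives
\begin{equation}\label{expbounds}
I_{p,0}(\zeta)\le\Gamma(2+p)\,L_p(\zeta),\qquad I_{2,2}(\zeta)\le L_2(\zeta).
\end{equation}

Each $h_i$ is convex and vanishes at $0$. So $\zeta_i\le|\xi_i|$ when $|\xi_i|\le s_0$, and $\zeta_i\ge|\xi_i|$ otherwise. Therefore $N_s(\zeta)\le N_s(\xi)$ for $s<s_0$, and $N_s(\zeta)\ge N_s(\xi)$ for $s>s_0$. In particular, $L_p(\zeta)\le L_p(\xi)$.

Now write
\[
I_{p,l}-L_p=\E\int_0^{s_0}\bigl(\phi_l(N_s)-N_s+m\bigr)ps^{p-1}ds+\E\int_{s_0}^\infty\phi_l(N_s)\,ps^{p-1}ds .
\]
The first integrand is non-increasing in $N_s$, and the second is non-decreasing. Hence
\[
I_{p,l}(\xi)-L_p(\xi)\le I_{p,l}(\zeta)-L_p(\zeta).
\]
For $p=l=2$ the right-hand side is at most $0$, by \eqref{expbounds}. For $l=0$ it is at most $(\Gamma(2+p)-1)L_p(\zeta)\le(\Gamma(2+p)-1)L_p(\xi)$.
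\end{proof}

The last lemma is a form of Hoeffding's comparison of sums of Bernoulli variables \cite{Hoe}.

\begin{lemma}\label{lem:mix}
Let $V_1,\dots,V_n$ be independent, with $V_i$ distributed as the mixture $\sum_jw_{ij}N(0,\lambda_j)$. Then $\E\sum_{j>m}|V|_{(j)}^2\ge e_m(I)$.
\end{lemma}

\begin{proof}
For $q\in[0,1]^n$ let $f(q)=\E(\sum_iB_i-m)_+$, where the $B_i$ are independent Bernoulli$(q_i)$ variables. The function $f$ is symmetric. If $q_1+q_2$ and $q_3,\dots,q_n$ are held fixed, then
\[
f(q)=\text{const}+q_1q_2\,P\Bigl(\sum_{i\ge3}B_i=m-1\Bigr).
\]
So $f$ does not decrease when two coordinates are moved towards each other. That is, $f$ is Schur-concave \cite{MOA}.

Take $q_j=P(|X_j|>s)$. The vector with coordinates $P(|V_i|>s)=\sum_jw_{ij}q_j$ is majorized by $q$. Hence $\E(N_s(V)-m)_+\ge\E(N_s(X)-m)_+$ for every $s$, and \eqref{layer} completes the proof.
\end{proof}

\subsection{Proofs of Section \ref{sec:marg}}

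For any vector $V$ and any set $S$,
\[
\sum_{i\notin S}|V_i|^p\ge\sum_i\min(|V_i|,s_0)^p-|S|\,s_0^p .
\]
So if $V$ and $S$ are random and $\E|S|\le m$, then
\begin{equation}\label{threshold}
\E\sum_{i\notin S}|V_i|^p\ge L_p(V).
\end{equation}
Threshold bounds of this type go back to Lai and Robbins \cite{LR}. For the present problem, such a bound is combined with majorization in \cite{GJL}.

\begin{proof}[Proof of Theorem \ref{th:const}]
The case $m=0$ is trivial. For $m\ge1$, note that $L_p$ depends only on the marginals. By \eqref{layer}, Lemma~\ref{lem:gauss} and \eqref{threshold},
\[
\E\sum_{j>m}|\xi|_{(j)}^p=I_{p,0}(\xi)\le\Gamma(2+p)L_p(\eta)\le\Gamma(2+p)\,\E\sum_{j>m}|\eta|_{(j)}^p .
\]

For sharpness, first let $k=1$ and let all variances equal $1$. The quantile function $\mathsf q$ of $|g|$ satisfies $\mathsf q(x)\sim\sqrt{\pi/2}\,x$ as $x\to0$. Let $\omega$ be uniform on $[0,1]$. Put $\eta_i=\pm\mathsf q(\{\omega+i/n\})$, where $\{\cdot\}$ is the fractional part and the signs are independent and symmetric. Each $\eta_i$ is standard normal. The smallest of the fractional parts is uniform on $[0,1/n]$, so
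\[
n^p\,\E\min_i|\eta_i|^p\to\frac{(\pi/2)^{p/2}}{p+1}.
\]
On the other hand, $\sqrt{2/\pi}\,n\min_i|\xi_i|$ converges in law to a standard exponential variable. By Fatou's lemma,
\[
\liminf_n\,n^p\,\E\min_i|\xi_i|^p\ge(\pi/2)^{p/2}\,\Gamma(1+p).
\]
The ratio of the two bounds is $\Gamma(2+p)$. For $k>1$, append $k-1$ coordinates to both vectors and let their variances tend to $0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:six}]
We may assume $1\le m<n$. Take $\xi=X$. The function $\psi(v)=\E\min(vg^2,s_0^2)$ is concave, and $\Sigma_{ii}=\sum_jw_{ij}\lambda_j$. By Jensen's inequality, $\sum_i\psi(\Sigma_{ii})\ge\sum_j\psi(\lambda_j)$. That is,
\begin{equation}\label{schur}
L_2(Y)\ge L_2(X).
\end{equation}
By Lemma~\ref{lem:gauss} and \eqref{threshold}, $e_m(I)=I_{2,0}(X)\le6L_2(X)\le6L_2(Y)\le6\,e_m(U)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
By \eqref{threshold}, \eqref{schur} and Lemma~\ref{lem:gauss}, the left-hand side is at least $I_{2,2}(X)$. By \eqref{phi2}, for integer $N$,
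\[
\phi_2(N)=(N-m-1)_++\tfrac16\,\mathbf 1(N=m+1).
\]
Moreover, $N_s(X)=m+1$ exactly when $|X|_{(m+2)}\le s<|X|_{(m+1)}$. With \eqref{layer}, this shows that $I_{2,2}(X)$ equals the right-hand side.

For the second claim it is enough to consider $0\le c<1$. Take $\Lambda=U=I$ and $m=n-k$, where $k$ is fixed and $n\to\infty$. The rule $S=\{i:|X_i|>s_0\}$ has $\E|S|=m$. Here $s_0\sim\sqrt{\pi/2}\,k/n$, so
\[
n^2\,\E\sum_{i\notin S}X_i^2\to\frac\pi6\,k^3 .
\]
The $j$th smallest modulus, multiplied by $\sqrt{2/\pi}\,n$, converges in law to a Gamma$(j)$ variable, whose second moment is $j(j+1)$. By Fatou's lemma,
\[
\liminf_n\,n^2\bigl((1-c)e_m(I)+c\,e_{m+1}(I)\bigr)\ge\frac\pi6\,k(k+1)(k+2-3c).
\]
Since $c<1$, this exceeds $\pi k^3/6$ for large $k$.
\end{proof}

\subsection{Proofs of Sections \ref{sec:attr} and \ref{sec:all}}

Let $K=\Sigma^{-1}$, and write $A=\diag(a)$ for $a\in\R^n$. Note that
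\begin{equation}\label{heat}
(e^{-tK})_{ii}=\sum_jw_{ij}e^{-t/\lambda_j}.
\end{equation}
For $a\ge0$, Frullani's integral applied to the eigenvalues gives
\begin{equation}\label{laplace}
\E e^{-\frac12\sum_ia_iY_i^2}=\Bigl(\frac{\det K}{\det(K+A)}\Bigr)^{1/2}
=\exp\Bigl(-\int_0^\infty\bigl(\tr e^{-tK}-\tr e^{-t(K+A)}\bigr)\frac{dt}{2t}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:attr}]
We may assume $1\le m<n$. Changing the signs of rows of $U$ affects neither $(Y_i^2)$ nor $(w_{ij})$. So we may also assume that $K=\kappa I-B$, where $\kappa>0$ and all entries of $B$ are non-negative. For $z\in[0,\infty)^n$ let
\[
R(z)=\min_{|S|=m}\sum_{i\notin S}z_i .
\]
This function is concave, and $e_m(U)=\E R(Y_1^2,\dots,Y_n^2)$.

\emph{The pieces.} Duhamel's expansion gives, for every $a\in\R^n$,
\[
\tr e^{-t(K+A)}=e^{-\kappa t}\sum_{l\ge0}\ \int_{t_0+\dots+t_l=t}\tr\bigl(e^{-t_0A}Be^{-t_1A}\cdots Be^{-t_lA}\bigr)\,dt_1\cdots dt_l ,
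\]
where all $t_r\ge0$. The trace is a sum over closed paths $i_0,\dots,i_l=i_0$. Each path contributes $B_{i_0i_1}\cdots B_{i_{l-1}i_l}\,e^{-a\cdot\ell}$, where $\ell_i=\sum_{r:i_r=i}t_r$. All these weights are non-negative. Hence
\[
\tr e^{-t(K+A)}=\int e^{-a\cdot\ell}\,\nu_t(d\ell)
\]
for a finite positive measure $\nu_t$ on $\{\ell\ge0:\|\ell\|_1=t\}$. Differentiating in $a_i$ at $a=0$ gives
\begin{equation}\label{mass}
\int\frac{\ell_i}t\,\nu_t(d\ell)=(e^{-tK})_{ii}.
\end{equation}

Let $\Pi$ be a Poisson process on $[0,\infty)^n$ with intensity $\int_0^\infty\nu_t\,dt/(2t)$. Then $\E\sum_{\ell\in\Pi}\|\ell\|_1=\frac12\tr\Sigma<\infty$. By Campbell's formula \cite{Kin} and \eqref{laplace}, the vector $2\sum_{\ell\in\Pi}\ell$ has the law of $(Y_1^2,\dots,Y_n^2)$.

\emph{Moving the pieces.} Given $\Pi$, label its points independently, giving $\ell$ the label $i$ with probability $\ell_i/\|\ell\|_1$. Let $Z_i$ be twice the sum of $\|\ell\|_1$ over the points labelled $i$. Then $\E(Z\mid\Pi)=2\sum_{\ell\in\Pi}\ell$, and Jensen's inequality gives
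\[
e_m(U)\ge\E R(Z).
\]

By the marking and mapping theorems \cite{Kin}, the values $\|\ell\|_1$ with different labels form independent Poisson processes on $(0,\infty)$. By \eqref{mass} and \eqref{heat}, the process with label $i$ has intensity $\sum_jw_{ij}e^{-t/\lambda_j}\,dt/(2t)$. This is the L\'evy measure of a sum of independent gamma variables. Hence $Z$ has the law of
\[
\Bigl(\sum_j\lambda_jC_{ij}\Bigr)_{i\le n},
\]
where the $C_{ij}$ are independent chi-square variables with $w_{ij}$ degrees of freedom. If $w_{ij}=0$, then $C_{ij}=0$.

\emph{Choosing an eigenvalue.} Let $C_i=\sum_jC_{ij}$. Then $C_i$ is $\chi_1^2$. It is independent of the Dirichlet vector $(C_{ij}/C_i)_j$, whose mean is $(w_{ij})_j$. Given all the $C_{ij}$, draw $J_1,\dots,J_n$ independently, with $J_i=j$ having probability $C_{ij}/C_i$. Put $Z_i'=\lambda_{J_i}C_i$.

The conditional mean of $Z_i'$ is $\sum_j\lambda_jC_{ij}$, so $\E R(Z)\ge\E R(Z')$ by Jensen's inequality. The $Z_i'$ are independent. Each $J_i$ is independent of $C_i$, and $P(J_i=j)=w_{ij}$. Thus $Z'$ has the law of $(V_1^2,\dots,V_n^2)$ in Lemma~\ref{lem:mix}, and $\E R(Z')\ge e_m(I)$.
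\end{proof}

\begin{proof}[Proof of Theorem \ref{th:last}]
Let $\Sigma=LL\T$ be the Cholesky factorization, and put $\sigma_i=L_{ii}>0$. Given $Y_1,\dots,Y_{i-1}$, the variable $Y_i$ is normal with variance $\sigma_i^2$. Among normal laws with a given variance, the centered one gives the most mass to $[-t,t]$. Conditioning successively,
\[
P\bigl(\min_i|Y_i|>t\bigr)\ge\prod_iP(\sigma_i|g|>t)=\exp\Bigl(-\sum_ih(t/\sigma_i)\Bigr).
\]

The triangular matrix $L$ has eigenvalues $\sigma_i$ and singular values $\sqrt{\lambda_j}$. By Weyl's majorant theorem \cite{Bha}, $(\log\sigma_i)_i$ is majorized by $(\log\sqrt{\lambda_j})_j$. The function $x\mapsto h(te^{-x})$ is convex, since $h$ is convex and increasing. Therefore
\[
\sum_ih(t/\sigma_i)\le\sum_jh\bigl(t/\sqrt{\lambda_j}\bigr)=-\log P\bigl(\min_j|X_j|>t\bigr).
\]
This proves the first claim. Integrating it against $2t\,dt$ gives the second.
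\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bayes}]
The Golden--Thompson inequality states that $\tr e^{M+M'}\le\tr(e^Me^{M'})$ for symmetric matrices $M$ and $M'$ \cite{Bha}. With \eqref{heat} it gives
\[
\tr e^{-tK}-\tr e^{-t(K+A)}\ge\sum_{i,j}w_{ij}e^{-t/\lambda_j}\bigl(1-e^{-ta_i}\bigr).
\]
By Birkhoff's theorem, $w_{ij}=\sum_\tau c_\tau\mathbf 1(\tau(i)=j)$ for a probability vector $(c_\tau)$ on the permutations. Substituting into \eqref{laplace}, and then bounding a geometric mean by an arithmetic mean,
\[
\E e^{-\frac12\sum_ia_iY_i^2}\le\prod_{i,j}(1+a_i\lambda_j)^{-w_{ij}/2}\le\sum_\tau c_\tau\prod_i\bigl(1+a_i\lambda_{\tau(i)}\bigr)^{-1/2}.
\]
Integrate with respect to $\rho$. By the symmetry of $\rho$, every product on the right has integral $\E\,\pi(X)$. This proves the first claim.

For $p\le2$ and $t>0$, the function $z\mapsto e^{-tz^{p/2}}$ is completely monotone. So $e^{-t\|y\|_p^p}$ has the form required of $\pi$. For $0<\beta<1$ we have $x^\beta=c_\beta\int_0^\infty(1-e^{-tx})\,t^{-1-\beta}dt$ with $c_\beta>0$. Taking $x=\|y\|_p^p$ and $\beta=q/p$ proves the second claim for $q<p$. The case $q=p$ follows by continuity.
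\end{proof}

\end{document}
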